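\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}\newcommand{\vh}{\mathbf h}
\newcommand{\vv}{\mathbf v}\newcommand{\vz}{\mathbf z}\newcommand{\vu}{\mathbf u}
\newcommand{\mL}{\mathbf L}\newcommand{\mG}{\mathbf G}\newcommand{\mT}{\mathbf T}
\newcommand{\mI}{\mathbf I}\newcommand{\mQ}{\mathbf Q}
\newcommand{\M}{\mathcal M}\newcommand{\cl}{\mathcal C}\newcommand{\cH}{\mathcal H}
\newcommand{\bd}{\partial\mathcal F}\newcommand{\inn}{\overline{\partial\mathcal F}}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\tp}{\tilde p}\newcommand{\TV}{\mathrm{TV}}

\title{Minimax Rates and Flow Conditions for\\ Localized Linear Regression in Networked Data}
\author{Claude}
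\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The network Lasso (nLasso) fits a separate linear model to every node of a partially labeled graph. Jung and Tran bounded its error, under a network compatibility condition (NCC), by the total magnitude of the label noise. Their bound does not tend to zero as labels are added. Under the same condition, and for independent noise of finite variance, we prove a bound that does. It applies to arbitrary features and is minimax optimal for every fixed feature length $p$. We also determine when the NCC holds for random features. On every weighted graph, and for $p$ at least logarithmic in the number of nodes, the NCC is essentially equivalent to the existence of a scalar flow from the cluster boundaries into a random fraction, of order $1/p$, of the labeled nodes. Without such a flow, nLasso fails even for noiseless labels.
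\end{abstract}

\section{Introduction}

Many datasets come with a graph that links similar data points, such as nearby sensors or consecutive samples of a time series. The relation between features and labels may change from one part of this graph to another. Localized linear regression accounts for this by giving each node its own weight vector in $\R^p$. A labeled node supplies only one equation for its $p$ unknowns, so information must be shared along edges. The network Lasso (nLasso) \cite{Hallac} does so by penalizing the total variation (TV) of the weight vectors.

Jung and Tran \cite{JT} analyzed nLasso with the absolute loss under a network compatibility condition (NCC). Their theorem leaves two questions. First, it adds up the magnitudes of all noise terms, so it does not show that more labels give a better estimate. Second, it does not tell us when the NCC holds for $p>1$. The flow criterion of \cite{JTM}, which is invoked in \cite{JT}, ignores the features.

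Later work obtains noise averaging in other settings. The analysis in \cite{JV} treats $p=1$ with Gaussian noise and squared loss, and relies on the spectral gap of the clusters. Its extension \cite{JungExp} assumes a nonsingular Fisher information at each node, whereas one label gives rank one. The federated learning results \cite{SP,WZL} give conditions under which entire local datasets are pooled correctly. Rank-one measurements are allowed in \cite{Tyagi}, which uses a quadratic penalty, but the resulting bounds need a large spectral gap and are uninformative for chains. We are not aware of a minimax rate under the NCC, or of a characterization of the NCC for $p>1$.

{\bf Contribution.} Our main result (Theorem \ref{thm_main}) keeps the estimator and the NCC of \cite{JT}. For $m$ labels with noise level $\sigma$, NCC constant $K$, and $F$ clusters of edge connectivity $a$, it improves the error bound from $K\sigma m$ to
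\[
K\sigma m\cdot\min\big\{1,\ \sqrt{F/m}+\sqrt{K/a}\big\},
\]
up to explicit factors that depend on $p$ and the second NCC constant. No spectral gap is needed. Theorem \ref{thm_lower} shows that no estimator has a better rate. Theorem \ref{thm_flow} characterizes the NCC for random features through randomly thinned flows.

{\bf Notation.} The Euclidean and spectral norms are written $\|\cdot\|$, the $i$th standard basis vector is $\mathbf 1_i$, and $(y)_+=\max\{y,0\}$. The letters $C,c$ denote positive absolute constants whose values may change, and $y\lesssim y'$ means $y\le Cy'$. We put $\tp:=p\log(3p)$. Symbols introduced in a proof are local to its section.

\section{Problem Formulation}

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf A)$ be an undirected graph with $n\ge2$ nodes and edge weights $A_e>0$. Node $i$ has features $\vx_i\in\R^p$, scaled so that $\|\vx_i\|\le1$. On a training set $\M\subseteq\mathcal V$ of size $m$ we observe
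\begin{equation}\label{eq_model}
y_i=\vx_i^T\overline\vw_i+\varepsilon_i,\qquad \varepsilon_i=\eta_i+\nu_i .
\end{equation}
The terms $\nu_i$ are arbitrary and may depend on everything else. The terms $\eta_i$ are independent and satisfy
\begin{equation}\label{eq_noise}
\E\eta_i^2\le\sigma^2,\qquad
\max\{\Prob(\eta_i\ge t),\Prob(\eta_i\le-t)\}\le\frac12-\frac{t}{4\sigma}\quad\text{for }0<t\le\sigma .
\end{equation}
Centered Gaussian, Laplace and uniform laws of variance at most $\sigma^2$ satisfy \eqref{eq_noise}. The model of \cite{JT} is the case $\eta_i=0$, in which $\sigma$ can be taken arbitrarily small.

The true weight vectors are constant on the clusters of an unknown partition $\mathcal F=\{\cl_1,\dots,\cl_F\}$:
\begin{equation}\label{eq_clustered}
\overline\vw_i=\vv_l\quad\text{for all }i\in\cl_l .
\end{equation}
The boundary $\bd$ consists of the edges between different clusters, and $\inn$ of all other edges. We write $b_j$ for the total weight of the boundary edges at node $j$, and $B_l:=\sum_{j\in\cl_l}b_j$.

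\section{Network Lasso}

Orient each edge $e=(i,j)$ arbitrarily. For a graph signal $\vw:\mathcal V\to\R^p$ and $\mathcal S\subseteq\mathcal E$, let
\[
\nabla_e\vw:=\vw_i-\vw_j,\qquad \|\vw\|_{\mathcal S}:=\sum_{e\in\mathcal S}A_e\|\nabla_e\vw\|,\qquad \|\vw\|_\TV:=\|\vw\|_{\mathcal E}.
\]
The nLasso with parameter $\lambda>0$ is
\begin{equation}\label{eq_nlasso}
\widehat\vw\in\arg\min_{\vw}\ \sum_{i\in\M}|y_i-\vx_i^T\vw_i|+\lambda\|\vw\|_\TV .
\end{equation}
It does not use the partition, and it can be computed by the primal-dual method of \cite{JT}.

\section{Error Analysis for nLasso}

\begin{definition}[\cite{JT}]
The NCC holds with constants $K,L>0$ if, with $\kappa:=L/\sqrt p$, every graph signal $\vh$ satisfies
\begin{equation}\label{eq_ncc}
\kappa\|\vh\|_{\bd}\le\Psi(\vh):=K\sum_{i\in\M}|\vx_i^T\vh_i|+\|\vh\|_{\inn}.
\end{equation}
\end{definition}
An equivalent requirement is
\begin{equation}\label{eq_ncc2}
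\kappa\sum_jb_j\|\vh_j\|\le\Psi(\vh)\quad\text{for all }\vh .
\end{equation}
Indeed, \eqref{eq_ncc2} implies \eqref{eq_ncc} by the triangle inequality. For the converse, set $\vh$ to zero outside one cluster, apply \eqref{eq_ncc}, and sum over the clusters.

For $\kappa>1$ and $\lambda=1/K$, the main theorem of \cite{JT} states that
\begin{equation}\label{eq_old}
\|\widehat\vw-\overline\vw\|_\TV\le K\,\frac{\kappa+3}{\kappa-1}\sum_{i\in\M}|\varepsilon_i| .
\end{equation}
A constant signal in \eqref{eq_ncc2} shows that $Km\ge\kappa\sum_lB_l$. For Gaussian noise of variance $\sigma^2$, the right side of \eqref{eq_old} therefore has mean at least $c\sigma\sum_lB_l$, however large $m$ is.

Noise can only average out if the clusters are connected. Our primary measure of this is the \emph{edge connectivity} $a$, the smallest weight of a cut in any subgraph induced by a cluster (a single node has no cuts, and $\min\emptyset=\infty$). With unit weights, $a\ge1$ as soon as the clusters are connected.

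For very well connected clusters we also use the inverse scaling factor of \cite{HR}. This is the largest value $\gamma$ of $\|\mL_l^\dagger(\mathbf 1_i-\mathbf 1_j)\|$, where $\mL_l$ is the weighted Laplacian of the subgraph induced by $\cl_l$ and $\{i,j\}$ is an edge of that subgraph. It is at most $\sqrt2$ divided by the smallest spectral gap of a cluster. We set $\gamma=\infty$ if a cluster is disconnected.

\begin{theorem}\label{thm_main}
Assume \eqref{eq_model}--\eqref{eq_clustered} and the NCC with $L>\sqrt p$. Put $\beta:=1-1/\kappa$ and
\begin{equation}\label{eq_tau}
\tau_*:=\min\Bigg\{1,\ \sqrt{\frac{\tp F}{m}}+\min\bigg\{\Big(\frac{K\sqrt{\tp}}{\beta a}\Big)^{1/2},\ \frac{C_1K\gamma\sqrt{\log n}}{\beta}\bigg\}\Bigg\},
\end{equation}
where $C_1$ is an absolute constant. For every $\tau\in[\tau_*,1]$, any solution of \eqref{eq_nlasso} with $\lambda=\tau/K$ satisfies
\begin{equation}\label{eq_new}
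\E\|\widehat\vw-\overline\vw\|_\TV\le\frac{CK}{\beta}\Big(\tau\sigma m+\frac1\tau\,\E\sum_{i\in\M}|\nu_i|\Big).
\end{equation}
The same bound holds for the means of
\begin{equation}\label{eq_other}
K\sum_{i\in\M}|\vx_i^T(\widehat\vw_i-\overline\vw_i)|\qquad\text{and}\qquad\sum_{l=1}^F\min\{a,B_l\}\max_{i\in\cl_l}\|\widehat\vw_i-\overline\vw_i\| .
\end{equation}
\end{theorem}

Taking $\eta_i=0$ and $\tau=1$ recovers \eqref{eq_old} up to an absolute constant. For independent noise, lowering $\lambda$ from $1/K$ to $\tau_*/K$ reduces the bound by the factor $\tau_*$. This choice does not depend on $\sigma$. When $K$ is of order $1/m$, as in Section \ref{sec_ex}, the error decays like $1/\sqrt m$. The second quantity in \eqref{eq_other} also controls the predictions at unlabeled nodes.

The terms involving $F$ and $a$ are both unavoidable.

\begin{theorem}\label{thm_lower}
Let $p\ge1$, $F\ge2$, $m\ge2pF$, $\kappa>1$ and $K,a,\sigma>0$. There are a graph, features and a training set of size $m$ such that, for i.i.d.\ noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, every estimator $\widehat\vw$ satisfies
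\begin{equation}\label{eq_lower}
\sup_{\overline\vw}\E\|\widehat\vw-\overline\vw\|_\TV\ge\frac{cK\sigma m}{\kappa^{3/2}}\Bigg(\sqrt{\frac{pF}{m}}+\frac1{\sqrt p}\min\bigg\{1,\Big(\frac{K\sqrt p}{a}\Big)^{1/2}\bigg\}\Bigg).
\end{equation}
The supremum is over signals \eqref{eq_clustered} whose partition has at most $F$ clusters, has edge connectivity at least $a$, and satisfies the NCC with constants $K$ and $\kappa\sqrt p$.
\end{theorem}

For fixed $p$ and $\kappa$, the worst-case minimax risk is thus of order $K\sigma m\min\{1,\sqrt{F/m}+\sqrt{K/a}\}$, and nLasso attains it. For growing $p$, the first terms of \eqref{eq_tau} and \eqref{eq_lower} differ by $\sqrt{\log(3p)}$. The connectivity terms differ by $\sqrt p\,\log^{1/4}(3p)$, a gap that we do not close.

\section{Verifying the NCC}

If a cluster with $B_l>0$ has fewer than $p$ labels, a constant signal on it can be orthogonal to all their features. The NCC then fails whatever the edge weights are. A large flow into the training set is therefore not enough when $p>1$. It turns out that the flow must survive the loss of all but a fraction, of order $1/p$, of the labels.

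\begin{definition}\label{def_flow}
A \emph{flow} consists of real numbers $f_e$, $e\in\inn$, and demands $d_i$, $i\in\M$, such that
\begin{equation}\label{eq_flow}
\sum_jb_j\psi_j=\sum_{e\in\inn}f_e\nabla_e\psi+\sum_{i\in\M}d_i\psi_i\quad\text{for all }\psi:\mathcal V\to\R .
\end{equation}
A random flow is \emph{$\theta$-thinned} if $\Prob(d_i\ne0)\le\theta$ for all $i\in\M$. Let $\kappa_\theta(K)$ be the supremum of those $\kappa>0$ for which some $\theta$-thinned flow satisfies
\[
\E f_e^2\le(A_e/\kappa)^2\ \ (e\in\inn),\qquad \E d_i^2\le(K/\kappa)^2\ \ (i\in\M),
\]
and let $\kappa_\theta(K)=0$ if there is no such $\kappa$.
\end{definition}

Equation \eqref{eq_flow} is the conservation law: $b_j$ units enter at node $j$ and $d_i$ units leave at node $i$. The number $\kappa_\theta(K)$ does not involve the features, and $\theta=1$ gives an ordinary maximum flow problem as in \cite{JTM}. We compare it with $\kappa_{\vx}(K)$, the largest $\kappa\in[0,\infty]$ for which \eqref{eq_ncc} holds.

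\begin{theorem}\label{thm_flow}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Fix any graph, partition, training set and $K>0$, and let the features be i.i.d.\ uniform on the unit sphere of $\R^p$.
\begin{enumerate}
\item[(a)] For $\theta=1/(C_\delta(p+\log n))$, with probability at least $1-1/n$,
\[\kappa_{\vx}(K)\ge(1-\delta)\,\kappa_\theta(K).\]
\item[(b)] For $p\ge2C_\delta\log n$ and $\theta=C_\delta/p$, with probability at least $1-1/n$,
\[\kappa_{\vx}(K)\le(1+\delta)\,\kappa_\theta(K).\]
\item[(c)] In the setting of (b), suppose that $(1+\delta)\kappa_\theta(K)<1$. Then there is a fixed signal $\overline\vw$ of the form \eqref{eq_clustered} such that, for noiseless labels and with probability at least $1-1/n$, $\overline\vw$ does not solve \eqref{eq_nlasso} for any $\lambda\ge1/K$.
\end{enumerate}
\end{theorem}

For $p\ge2C_\delta\log n$, parts (a) and (b) differ only by the factors $1\pm\delta$ and a constant factor in the thinning rate. Part (c) shows that the flow condition is needed by nLasso itself, and not only by its analysis. The proof of (a) also gives a deterministic certificate, which can be found by a second-order cone program of polynomial size.

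\section{Examples}\label{sec_ex}

In both examples the features are i.i.d.\ uniform on the sphere and independent of the noise, and $\nu_i=0$.

{\bf Clusters with Light Boundaries.} Suppose that each cluster has $m/F$ labels, that $B_l\le B$, and that $a\ge3B$. A chain whose boundary edges are six times lighter than its other edges is an instance. Take $\delta=1/3$ and $\theta$ as in Theorem \ref{thm_flow}(a), and assume $m/F\ge1/\theta$.

In each cluster, split the demand $B_l$ equally among $\lfloor\theta m/F\rfloor$ labels chosen uniformly at random. By the max-flow min-cut theorem, these demands can be met with $|f_e|\le A_e/3$. Moreover, $\E d_i^2\le(K/3)^2$ for $K=3BF\sqrt{2/\theta}/m$. Hence the NCC holds with $\kappa=2$ with probability at least $1-1/n$. Thus $C(p+\log n)$ labels per cluster suffice, wherever they are placed. For such features, Theorem \ref{thm_main} with $\tau=\tau_*$ gives
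\[
\E\|\widehat\vw-\overline\vw\|_\TV\lesssim\sigma BF\,(\tp+\log n)\sqrt{F/m},
\]
while \eqref{eq_old} gives $\sigma BF\sqrt{p+\log n}$ for every $m$.

{\bf Labeled Nodes of Small Degree.} Let $p\ge C\log n$, and suppose that $\kappa_{\vx}(K)>1$ with probability greater than $1/n$. By Theorem \ref{thm_flow}(b), $\kappa_\theta(K)>1/2$ for some $\theta\lesssim1/p$. For a corresponding flow, $|d_i|\le b_i+\sum_{e\ni i}|f_e|$. The Cauchy--Schwarz inequality then gives $\E|d_i|\le2\sqrt\theta\deg(i)$, with $\deg(i)$ the weighted degree. The demands in $\cl_l$ sum to $B_l$, so
\[
\sum_{i\in\M\cap\cl_l}\deg(i)\ge c\sqrt p\,B_l .
\]
A margin of order $\sqrt p$ is therefore necessary for the total degree of the labeled nodes. By the first example, it is not necessary for the bottlenecks of a cluster.

\section{Proof of Theorem \ref{thm_main}}

We cut each cluster into blocks over which the penalty can average the noise, and show that each block costs only $C\sigma\tp$. The use of a Huber function follows \cite{PC}. The reduction to chains is from \cite{DFS}, and averages over spanning trees appear in \cite{FG}. We need four known facts.

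\begin{enumerate}
\item[(F1)] \cite[Lemma 6.3, Thm. 4.12]{LT} Let $H\ge0$ be convex and nondecreasing, and let $\epsilon_i$ be independent random signs. Independent processes $Y_i$ satisfy $\E H(\sup|\sum_i(Y_i-\E Y_i)|)\le\E H(2\sup|\sum_i\epsilon_iY_i|)$. If the functions $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, then $\E H(\sup_t|\sum_i\epsilon_i\varphi_i(t_i)|)\le\E H(2\sup_t|\sum_i\epsilon_it_i|)$ over any bounded set of vectors $t$.
\item[(F2)] \cite[Lemma 1]{Cohen} Let $\mathbf X$ have $p$ columns and let $\alpha>0$. There is a diagonal $\mathbf W$ with entries in $[0,1]$, at most $p/\alpha$ of them different from $1$, such that the orthogonal projector onto the range of $\mathbf{WX}$ has diagonal entries at most $\alpha$.
\item[(F3)] \cite{NW} A $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees. By scaling and passing to a limit, a weighted graph whose cuts all weigh at least $a>0$ has a random spanning tree that contains each edge $e$ with probability at most $2A_e/a$.
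\item[(F4)] A centered Gaussian vector with $\E\|\vz\|^2\le V$ has $\E\exp(\|\vz\|^2/(4V))\le\sqrt2$, by Jensen's inequality. Hence $\Prob(\|\vz\|>u)\le\sqrt2\exp(-u^2/(4V))$.
\end{enumerate}

For a signal $\vh$ write $t_i=\vx_i^T\vh_i$. Define
\[
\ell_i(t)=|t-\eta_i|-|\eta_i|,\qquad g_i(t)=\E\ell_i(t)-\ell_i(t),\qquad \rho(t)=\max_{|s|\le1/2}(st-\sigma s^2).
\]
Then $\rho(t)=t^2/(4\sigma)$ for $|t|\le\sigma$, and $\rho(t)=|t|/2-\sigma/4\ge|t|/4$ otherwise. For $t>0$ we have $\E\ell_i(t)=\int_0^t(1-2\Prob(\eta_i\ge s))\,ds$, and similarly for $t<0$. Together with \eqref{eq_noise} and the triangle inequality, this gives
\begin{equation}\label{eq_ell}
\E\ell_i(t)\ge\rho(t),\qquad |t|-2|\eta_i|\le\ell_i(t)\le|t|,\qquad g_i(t)\le2|\eta_i| .
\end{equation}

\begin{lemma}\label{lem_block}
Let $I\subseteq\M$, let $N$ be a seminorm on graph signals, and put $c_0=1/576$. Suppose that for each integer $1\le k<|I|$ there are a splitting of $I$ into at most $k$ groups and a seminorm $U$ on $\R^I$ such that
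\begin{enumerate}
\item[(i)] $|\sum_{i\in I}\zeta_it_i|\le U(\zeta)N(\vh)$ for all $\vh$, whenever the vectors $\zeta_i\vx_i$ sum to zero over each group;
\item[(ii)] $\E(U(\xi)-c_0)_+\lesssim k^{-4}$ for a standard Gaussian $\xi\in\R^I$.
\end{enumerate}
Then
\[
\E\sup_{\vh}\Big\{\sum_{i\in I}\big(g_i(t_i)-\tfrac12\rho(t_i)\big)-\tfrac12N(\vh)\Big\}\lesssim\sigma\tp .
\]
\end{lemma}

\begin{proof}
For $k\ge|I|$, conditions (i) and (ii) hold with singleton groups and $U=0$. Let $\Phi(\vh)=\sum_I\rho(t_i)+N(\vh)$ and $r_k=\sigma\tp k^3$. Let $S_k$ be the supremum of $\sum_Ig_i(t_i)$ over $\{\Phi\le r_k\}$. If $\Phi>r_{k/2}$ then $\Phi/2>r_k/16$. The supremum in the lemma is therefore at most
\[
r_1/16+\sum_{k=1,2,4,\dots}(S_k-r_k/16)_+ ,
\]
and it suffices to prove $\E(S_k-r_k/16)_+\lesssim\sigma\tp/k$.

Fix $k$ and write $r=r_k$. Apply (F2) to the feature matrix of each group with $\alpha=c_0^2/(32k\log(3p))$. Collect the weights in a diagonal matrix $\mathbf W$ and the projectors in a block-diagonal projector $\mathbf P$. Then $P_{ii}\le\alpha$ and $\operatorname{tr}\mathbf P\le kp$. The set $J=\{i:W_{ii}\ne1\}$ has size $|J|\lesssim k^2\tp$. By \eqref{eq_ell},
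\[
S_k\le Y+S',\qquad Y=2\sum_{i\in J}|\eta_i|,\qquad S'=\sup_{\Phi\le r}\Big|\sum_{i\in I\setminus J}g_i(t_i)\Big| .
\]

We have $\E Y\lesssim\sigma\tp k^2$ and $\operatorname{Var}Y\lesssim\sigma^2\tp k^2$. Once $k$ exceeds an absolute constant, $\E Y\le r/64$. The inequality $(y-u)_+\le y^2/(4u)$ then gives $\E(Y-r/32)_+\le16\operatorname{Var}(Y)/r\lesssim\sigma/k$. For the remaining $k$ we have $\E Y\lesssim\sigma\tp/k$.

To bound $S'$, let $\xi'$ be $\xi$ with its entries in $J$ set to zero. Apply both parts of (F1), and then use Jensen's inequality to replace the signs by $\sqrt{\pi/2}\,\xi_i$. Since $4\sqrt{\pi/2}<6$,
\begin{equation}\label{eq_sym}
\E(S'-r/32)_+\le\E\Big(6\sup_{\Phi\le r}|\xi'^Tt|-r/32\Big)_+ .
\end{equation}
Because $\mathbf W\xi'=\xi'$, we can write $\xi'=s+\zeta$ with $s=\mathbf{WP}\xi'$ and $\zeta=\mathbf W(\mI-\mathbf P)\xi'$. By the definition of $\mathbf P$, the vector $\zeta$ meets the requirement in (i). If $\Phi\le r$, the entries of $t$ with $|t_i|\le\sigma$ have Euclidean norm at most $2\sqrt{\sigma r}$, and the others have $\ell_1$ norm at most $4r$. Hence
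\[
|\xi'^Tt|\le r\big(2\sqrt{\sigma/r}\,\|s\|+4\|s\|_\infty+U(\zeta)\big).
\]
As $18c_0=1/32$, the right side of \eqref{eq_sym} is at most
\[
6r\Big[\E\big(2\sqrt{\sigma/r}\,\|s\|-c_0\big)_++\E\big(4\|s\|_\infty-c_0\big)_++\E\big(U(\zeta)-c_0\big)_+\Big].
\]

Each of these three means is at most $Ck^{-4}$. The vector $s$ is Gaussian, with variances $v_i\le P_{ii}$. So $\E\|s\|^4\le3(kp)^2$, and $(y-c_0)_+\le y^4/c_0^3$ handles the first mean. By the Gaussian tail bound, the second is at most
\[
C\sum_iv_i\exp\big(-c_0^2/(32\alpha)\big)\le Ckp\,(3p)^{-k}\lesssim k^{-4}.
\]
Finally, $\operatorname{Cov}\zeta\preceq\mI$, so $\xi$ has the law of $\zeta$ plus an independent centered vector. Jensen's inequality and (ii) handle the third mean. Thus \eqref{eq_sym} is at most $Crk^{-4}=C\sigma\tp/k$.
\end{proof}

\begin{lemma}\label{lem_global}
For $\mu>0$ let
\[
\Omega(\mu)=\sup_{\vh}\Big\{\sum_{i\in\M}\big(g_i(t_i)-\tfrac12\rho(t_i)\big)-\tfrac\mu2\|\vh\|_{\inn}\Big\}.
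\]
Then $\E\Omega(\mu)\lesssim\sigma\tp\,(F+m/(\mu a)^2)$. If $\mu\ge C_1\gamma\sqrt{\log n}$, then $\E\Omega(\mu)\lesssim\sigma\tp F$.
\end{lemma}

\begin{proof}
We first check that Lemma \ref{lem_block} applies to any ordered set $I=\{i_1,\dots,i_q\}$ with
\[
N_I(\vh)=\sqrt q\sum_{j<q}\|\vh_{i_{j+1}}-\vh_{i_j}\| .
\]
For $k<q$, split $I$ into at most $k$ consecutive groups of size at most $2q/k$. Let $\sqrt q\,U(\zeta)$ be the largest norm of a sum of the vectors $\zeta_i\vx_i$ over an initial segment of a group. Summation by parts gives (i). L\'evy's maximal inequality and (F4) give $\Prob(U(\xi)>u)\le2\sqrt2\,k\exp(-ku^2/8)$, which implies (ii).

For the first claim we may assume $a>0$. Consider a cluster with edge set $\mathcal E_l$ and $m_l$ labels. If it is a single node, it forms one block. Otherwise, draw the tree of (F3) and order the labeled nodes by a depth-first traversal. Cut this list into consecutive blocks $I$ of size $\max\{1,\lfloor(\mu a/4)^2\rfloor\}$, the last one possibly shorter. There are at most $1+32m_l/(\mu a)^2$ blocks. The traversal uses each tree edge at most twice, so
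\[
\E_{\rm tree}\sum_IN_I(\vh)\le\frac{\mu a}{4}\cdot2\sum_{e\in\mathcal E_l}\frac{2A_e}{a}\|\nabla_e\vh\|=\mu\|\vh\|_{\mathcal E_l}.
\]
The contribution of the cluster to $\Omega(\mu)$ is therefore at most the tree average of the sum of the block suprema in Lemma \ref{lem_block}. The tree is independent of the noise, and the first claim follows.

For the second claim, apply Lemma \ref{lem_block} to $I=\M\cap\cl_l$ and $N=\mu\|\cdot\|_{\mathcal E_l}$, with a single group for every $k$. Let $\vz_i=\zeta_i\vx_i$ on $I$ and $\vz_i=0$ elsewhere in $\cl_l$. If $\sum_i\vz_i=0$, then $\vz=\mL_l\mL_l^\dagger\vz$ coordinatewise, so
\[
\sum_i\vz_i^T\vh_i=\sum_{e\in\mathcal E_l}A_e(\nabla_e\mL_l^\dagger\vz)^T\nabla_e\vh .
\]
Thus (i) holds with $U(\zeta)=\mu^{-1}\max_e\|\nabla_e\mL_l^\dagger\vz\|$. For $\zeta=\xi$, each vector in this maximum has second moment at most $\gamma^2$. By (F4), $\Prob(U(\xi)>u)\le n^{2-C_1^2u^2/4}$. For large $C_1$ this gives $\E(U(\xi)-c_0)_+\lesssim n^{-4}\le k^{-4}$.
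\end{proof}

We now prove the theorem. Let $\vh=\widehat\vw-\overline\vw$. By \eqref{eq_clustered}, $\|\widehat\vw\|_\TV-\|\overline\vw\|_\TV\ge\|\vh\|_{\inn}-\|\vh\|_{\bd}$. Also $|t_i-\varepsilon_i|-|\varepsilon_i|\ge\ell_i(t_i)-2|\nu_i|$. Comparing the objective values of $\widehat\vw$ and $\overline\vw$, and using \eqref{eq_ncc} with $\lambda K=\tau$, we obtain
\begin{equation}\label{eq_basic}
\sum_{i\in\M}\ell_i(t_i)+\beta\lambda\|\vh\|_{\inn}\le2\|\nu\|_1+(\tau/\kappa)\|t\|_1 .
\end{equation}

If $\tau>1/8$, then \eqref{eq_ell}, \eqref{eq_basic} and $1-\tau/\kappa\ge\beta\tau$ give $\beta\lambda\Psi(\vh)\le2\|\nu\|_1+2\|\eta\|_1$. Here $\E\|\eta\|_1\le\sigma m\le64\sigma\tau^2m$.

If $\tau\le1/8$, then \eqref{eq_ell} and \eqref{eq_basic} give
\[
\tfrac12\sum_{i\in\M}\rho(t_i)+\tfrac12\beta\lambda\|\vh\|_{\inn}\le2\|\nu\|_1+\tau\|t\|_1+\Omega(\beta\lambda).
\]
Taking $|s|=4\tau$ in the definition of $\rho$ shows that $\rho(t_i)\ge4\tau|t_i|-16\sigma\tau^2$. Hence
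\[
\tfrac12\beta\lambda\Psi(\vh)\le2\|\nu\|_1+8\sigma\tau^2m+\Omega(\beta\lambda).
\]
Since $\tau_*\le\tau<1$, we have $\tp F\le\tau^2m$. We also have $\tp/(\beta\lambda a)^2\le\tau^2$ or $\beta\lambda\ge C_1\gamma\sqrt{\log n}$. Either way, Lemma \ref{lem_global} gives $\E\Omega(\beta\lambda)\lesssim\sigma\tau^2m$.

In both cases $\E\Psi(\vh)\lesssim(\sigma\tau^2m+\E\|\nu\|_1)/(\beta\lambda)$, which has the form of the right side of \eqref{eq_new}. It remains to compare the three error measures with $\Psi(\vh)$. The NCC gives $\|\vh\|_\TV\le2\Psi(\vh)$, and the first quantity in \eqref{eq_other} is at most $\Psi(\vh)$. Integrating the cut weights of the level sets of $i\mapsto\|\vh_i\|$ gives
\[
a\big(\max_{\cl_l}\|\vh_i\|-\min_{\cl_l}\|\vh_i\|\big)\le\|\vh\|_{\mathcal E_l}.
\]
Moreover, $B_l\min_{\cl_l}\|\vh_i\|\le\sum_{j\in\cl_l}b_j\|\vh_j\|$. By \eqref{eq_ncc2}, the second quantity in \eqref{eq_other} is at most $2\Psi(\vh)$. \hfill$\square$

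\section{Proof of Theorem \ref{thm_lower}}

By Kashin's theorem \cite{Kashin}, there are an absolute constant $c_*>0$ and an orthogonal $p\times p$ matrix $\mathbf U$ with $\|\vv\|_1+\|\mathbf U\vv\|_1\ge c_*\sqrt p\,\|\vv\|$ for all $\vv$. A \emph{cell of order $r$} is a clique of $2pr$ labeled nodes with edge weights $\max\{K,a\}$. Its features are $r$ copies of the rows of $\mI$ and $\mathbf U$, so that $\sum_i\vx_i\vx_i^T=2r\mI$. One node $j$ is its \emph{port}. The cell contributes to $\Psi(\vh)$ at least
\[
K\sum_i\big(|\vx_i^T\vh_i|+\|\vh_i-\vh_j\|\big)\ge K\sum_i|\vx_i^T\vh_j|\ge\kappa B(r)\|\vh_j\|,\qquad B(r):=c_*Kr\sqrt p/\kappa .
\]
By \eqref{eq_ncc2}, the NCC holds if clusters are unions of cells and boundary edges meet each cell of order $r$ only at its port, with total weight at most $B(r)$. To reach exactly $m$ labels, we enlarge one clique by labeled nodes with zero features.

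{\bf First term.} Let $r=\lfloor m/(2pF)\rfloor$. Take $\lfloor F/2\rfloor$ pairs of cells of order $r$, and join the two ports of each pair by an edge of weight $B(r)$. Every cell is a cluster. Its labels are equivalent to one observation of $\vv_l$ in Gaussian noise of covariance $\sigma^2\mI/(2r)$. Give the $\vv_l$ independent Gaussian priors whose variance tends to infinity. The Bayes risk for the difference across a pair then tends to $\E\|\mathcal N(0,\sigma^2\mI/r)\|\ge c\sigma\sqrt{p/r}$. The minimax risk is therefore at least
\[
c\lfloor F/2\rfloor B(r)\sigma\sqrt{p/r}\ \ge\ cK\sigma\sqrt{pFm}/\kappa .
\]

{\bf Second term.} Let $r=\lceil\kappa a/(c_*K\sqrt p)\rceil$, so that $B(r)\ge a$, and let $Q=\lfloor m/(6pr)\rfloor$. We claim the lower bound $cK\sigma m/(\kappa\sqrt{pr})$. If $Q=0$, it follows from the first construction.

Otherwise, take $Q$ small cells of order $r$ and two large cells of order $Qr$. Join each small port to both large ports by edges of weight $B(r)$. Each assignment of the small cells to the large ones defines two clusters. They have edge connectivity at least $a$ and satisfy the NCC. Let $\overline\vw$ be zero on the first cluster and a fixed vector $\vv$ of norm $\sigma/\sqrt r$ on the second.

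Reassigning one small cell changes the law of the labels by Kullback--Leibler divergence $1$. It changes by $\vv$ the true difference across the edge between that cell and the first large cell. Assouad's lemma \cite[Thm. 2.12]{Tsy} gives a risk of at least $cQB(r)\sigma/\sqrt r$, which proves the claim.

Finally, $r^{-1/2}\ge c\kappa^{-1/2}\min\{1,(K\sqrt p/a)^{1/2}\}$. The construction with the larger risk satisfies \eqref{eq_lower}. \hfill$\square$

\section{Proof of Theorem \ref{thm_flow}}

{\bf Reduction.} By \eqref{eq_ncc2} and \eqref{eq_flow}, both $\kappa_{\vx}=\kappa_{\vx}(K)$ and $\kappa_\theta=\kappa_\theta(K)$ are minima over the connected components of $(\mathcal V,\inn)$. Both are infinite on a component with $b=0$. We therefore fix a component with $b\ne0$. Its demands sum to $\sum_jb_j>0$, so $\kappa_\theta<\infty$.

Attach a new leaf to each labeled node by an edge of weight $K$, and move the features and the demand to this leaf. Call the resulting graph $\cH$, its TV $\|\cdot\|_\cH$, and the set of new leaves $\M'$. A signal on $\cH$ is \emph{admissible} if $\vx_i^T\vh_i=0$ for all $i\in\M'$. The distance from a vector $\vv$ to $\vx_i^\perp$ is $|\vx_i^T\vv|$, so $\Psi(\vh)$ is the least TV of an admissible extension of $\vh$. Consequently,
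\begin{equation}\label{eq_red}
\kappa_{\vx}=\inf_{\vh\text{ admissible}}\frac{\|\vh\|_\cH}{\sum_jb_j\|\vh_j\|},\qquad
\kappa_\theta^{-2}=\inf_{\theta\text{-thinned flows on }\cH}\ \max_e\frac{\E f_e^2}{A_e^2}.
\end{equation}
Admissibility is unchanged by rescaling the features. We may thus replace $\vx_i$ by standard Gaussian vectors $\vz_i$.

For finitely many nonnegative convex functions $q_e$ on a convex set, the separating hyperplane theorem gives
\begin{equation}\label{eq_minimax}
\inf\max_eq_e=\sup_\omega\ \inf\sum_e\omega_eq_e ,
\end{equation}
where $\omega$ ranges over probability vectors. Mixing with the uniform vector shows that strictly positive $\omega$ suffice. To such an $\omega$ we associate the conductances $c_e=A_e^2/\omega_e$ and their Laplacian $\mL$ on $\cH$.

Let $\mT\ne0$ be diagonal with entries $T_i\ge0$, and let $\mG=(\mL+\mT)^{-1}$. The identity $\mL\mathbf 1=0$ and the maximum principle give
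\begin{equation}\label{eq_green}
\mG\mT\mathbf 1=\mathbf 1,\qquad 0\le G_{ij}\le G_{jj},\qquad \psi_k\ge\psi_iG_{ki}/G_{ii}\ \text{ whenever }(\mL+\mT)\psi\ge0 .
\end{equation}
The next lemma links thinned flows to an electrical network. Its scaling argument is of the kind used in \cite{Barthe}, and its random set is the root set of a random spanning forest \cite{AG}.

\begin{lemma}\label{lem_el}
Let $\vartheta\in(0,1)$ with $\vartheta|\M'|>1$. There is a $\mT$, positive on $\M'$ and zero elsewhere, such that $T_iG_{ii}=\vartheta$ for all $i\in\M'$. Put $\phi=\mG b$ and $R=b^T\phi=\phi^T(\mL+\mT)\phi$. Then
\begin{enumerate}
\item[(i)] some $\vartheta$-thinned flow has $\E\sum_ef_e^2/c_e\le R$;
\item[(ii)] for $\delta'\in(0,1)$, every $\delta'\vartheta$-thinned flow has $\E\sum_ef_e^2/c_e\ge(1-\delta')R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For nonempty $S\subseteq\M'$, let $\mL_{-S}$ be $\mL$ without the rows and columns in $S$. Put $\pi_S=\det\mL_{-S}\prod_{i\in S}T_i>0$. Then $\det(\mL+\mT)=\sum_S\pi_S$. The convex hull of the indicator vectors of the sets $S$ is $\{y\in[0,1]^{\M'}:\sum_iy_i\ge1\}$, and it contains $\vartheta\mathbf 1$ in its interior. Hence $\log\det(\mL+\mT)-\vartheta\sum_{i\in\M'}\log T_i$ is coercive in the variables $\log T_i$. At a minimizer, $T_iG_{ii}=\vartheta$. The same stationarity condition says that a random set $S$ with law proportional to $\pi_S$ has $\Prob(i\in S)=\vartheta$.

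(i) Let $\mG_S$ be $\mL_{-S}^{-1}$ padded with zeros. The flow $f_e=c_e\nabla_e\mG_Sb$ has demands supported on $S$, and $\sum_ef_e^2/c_e=b^T\mG_Sb$. Expand $\det(\mL+ybb^T+\mT)$ in the $T_i$ and compare coefficients of $y$:
\[
R\det(\mL+\mT)=b^T\operatorname{adj}(\mL)b+\sum_S\pi_S\,b^T\mG_Sb .
\]
As $\operatorname{adj}(\mL)\succeq0$, we obtain $\E\,b^T\mG_Sb\le R$.

(ii) Let $S$ be the support of the demands of a flow. Put $\chi^{(i)}=\phi_i\mG\mathbf 1_i/G_{ii}$, and let $\chi=\max_{i\in S}\chi^{(i)}$ pointwise. By \eqref{eq_green}, $\psi=\phi-\chi$ vanishes on $S$. Thus $b^T\psi=\sum_ef_e\nabla_e\psi$, and
\[
\sum_ef_e^2/c_e\ge2b^T\psi-\psi^T(\mL+\mT)\psi=R-\chi^T(\mL+\mT)\chi .
\]
We have $(\nabla_e\chi)^2\le\sum_{i\in S}(\nabla_e\chi^{(i)})^2$ and $\chi_k^2\le\sum_{i\in S}(\chi^{(i)}_k)^2$. Therefore
\[
\chi^T(\mL+\mT)\chi\le\sum_{i\in S}\phi_i^2/G_{ii}=\vartheta^{-1}\sum_{i\in S}T_i\phi_i^2 .
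\]
For a $\delta'\vartheta$-thinned flow, the mean of the right side is at most $\delta'R$.
\end{proof}

{\bf Proof of (a).} Put $\delta'=\delta/2$ and $\vartheta=\theta/\delta'$, which is less than $1$ for large $C_\delta$. We may assume $\kappa_\theta>0$. Every flow has a nonzero demand, so $\theta|\M'|\ge1$ and Lemma \ref{lem_el} applies.

A \emph{certificate} consists of a deterministic flow $(f,d)$ on $\cH$ with $d\ge0$, together with numbers $f^{(i)}_e$ and $r_{ik}$ for $i,k\in\M'$, such that
\begin{equation}\label{eq_cert}
d_i\psi_i=\sum_ef_e^{(i)}\nabla_e\psi+\sum_kr_{ik}\psi_k\ \ \text{for all }i\text{ and }\psi,\qquad\sum_ir_{ik}^2\le4\vartheta d_k^2\ \ \text{for all }k.
\end{equation}
Certificates form a convex set, on which the loads $q_e=\big(f_e^2+\vartheta^{-1}\sum_i(f_e^{(i)})^2\big)/A_e^2$ are convex.

Given $\omega$, take $\mT$ and $\phi$ from Lemma \ref{lem_el} and put $\mG'=(\mL+2\mT)^{-1}\preceq\mG$. Define
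\[
f_e=c_e\nabla_e\phi,\qquad d_i=T_i\phi_i,\qquad f_e^{(i)}=d_ic_e\nabla_e\mG'\mathbf 1_i,\qquad r_{ik}=2d_iT_kG'_{ki}.
\]
The linear conditions hold by construction. We have $(\mL+2\mT)\phi=b+d\ge0$. This gives $\mG'd\le\phi$ and, by \eqref{eq_green} applied to $\mG'$, also $d_iG'_{ki}\le T_iG'_{ii}\phi_k\le\vartheta\phi_k$. Hence
\[
\sum_ir_{ik}^2\le4T_k^2\,\vartheta\phi_k\,(\mG'd)_k\le4\vartheta d_k^2 ,
\]
so we have a certificate. Next, $\sum_e(f_e^{(i)})^2/c_e\le d_i^2G'_{ii}\le\vartheta T_i\phi_i^2$. With Lemma \ref{lem_el}(ii) and \eqref{eq_red}, this yields
\[
\sum_e\omega_eq_e\le\phi^T\mL\phi+\phi^T\mT\phi=R\le\kappa_\theta^{-2}/(1-\delta').
\]
By \eqref{eq_minimax}, a single certificate has $q_e\le\kappa'^{-2}$ on all edges, where $\kappa'=(1-\delta')\kappa_\theta$.

Fix this certificate, which does not depend on the features. Put $N(\vh)=\|\vh\|_\cH/\kappa'+\sum_id_i\|\vh_i\|$. The conservation law with $\psi_j=\|\vh_j\|$ gives $\sum_jb_j\|\vh_j\|\le N(\vh)$. Let
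\[
Z=\sup_{N(\vh)\le1}\Big|\sum_id_i\big(|\vz_i^T\vh_i|-\sqrt{2/\pi}\,\|\vh_i\|\big)\Big|,\qquad Z'=\sup_{N(\vh)\le1}\Big|\sum_id_i\vz_i^T\vh_i\Big| .
\]
By (F1) and the symmetry of the $\vz_i$, $\E Z^u\le\E(4Z')^u$ for $u\ge1$. By \eqref{eq_cert},
\[
\sum_id_i\vz_i^T\vh_i=\sum_e\Big(\sum_if_e^{(i)}\vz_i\Big)^T\nabla_e\vh+\sum_k\Big(\sum_ir_{ik}\vz_i\Big)^T\vh_k .
\]
The vectors in parentheses are isotropic Gaussian. Their coordinates have standard deviations at most $\sqrt\vartheta A_e/\kappa'$ and $2\sqrt\vartheta d_k$, respectively. Thus $Z'$ is at most $2\sqrt\vartheta$ times the largest norm among at most $2n^2$ standard Gaussian vectors in $\R^p$. For $u=2\log n$ this gives $(\E Z^u)^{1/u}\lesssim\sqrt{\vartheta(p+\log n)}$.

For large $C_\delta$, Markov's inequality now yields $Z\le\delta'\sqrt{2/\pi}$ with probability at least $1-n^{-2}$. On this event, every admissible $\vh$ has $\sum_id_i\|\vh_i\|\le\delta'N(\vh)$, and so $(1-\delta')\kappa'N(\vh)\le\|\vh\|_\cH$. Therefore $\kappa_{\vx}\ge(1-\delta')^2\kappa_\theta\ge(1-\delta)\kappa_\theta$. A union bound over at most $n$ components proves (a).

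{\bf Proof of (b).} Take a component that minimizes $\kappa_\theta$, and fix a unit vector $\vv$. By \eqref{eq_red}, it suffices to find, with probability at least $1-1/n$, an admissible $\vh$ with
\begin{equation}\label{eq_bad}
\sum_jb_j\vv^T\vh_j>0,\qquad\|\vh\|_\cH\le(1+\delta)\kappa_\theta\sum_jb_j\vv^T\vh_j .
\end{equation}
If $\theta|\M'|\le1$, there are fewer than $p$ labels. Project $\vv$ onto the orthogonal complement of their features. The constant signal with this value satisfies \eqref{eq_bad} almost surely.

Otherwise, apply Lemma \ref{lem_el} with $\vartheta=\theta$. By part (i), \eqref{eq_red} and \eqref{eq_minimax}, we have $\kappa_\theta>0$ and can choose $\omega$ with $R\ge\kappa_\theta^{-2}/(1+\delta)$. Write $\vz_i=g_i\vv+\vu_i$ with $\vu_i\perp\vv$, put $q=p-1$, and define
\[
Q_{ij}=\widehat G_{ij}\,\vu_i^T\vu_j,\qquad \widehat G_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}\qquad(i,j\in\M').
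\]
We claim that $\|\mQ-q\mI\|\le q/2$ with probability at least $1-1/(2n)$.

To prove the claim, we adapt the moment comparison of \cite{BvH}. Let $k=\lceil\log(2n)\rceil$, and expand $\E\operatorname{tr}(\mQ-q\mI)^{2k}$ over closed index sequences. Each term is a cyclic product of entries $\widehat G_{ij}$ times the mean of the corresponding product of factors $\vu_i^T\vu_j-\E\vu_i^T\vu_j$. This mean depends only on which indices coincide, and it is nonnegative by Wick's formula.

The cyclic product is unchanged if $\widehat G_{ij}$ is replaced by $G_{ij}/G_{jj}=G_{ij}T_j/\theta$. By \eqref{eq_green}, these numbers lie in $[0,1]$ and have row sums $1/\theta$. Fix a coincidence pattern with $w$ distinct indices, and keep only the $w-1$ factors at which a new index appears. This shows that the cyclic products with this pattern sum to at most $n\theta^{-(w-1)}$. For the all-ones matrix of size $D=\lceil1/\theta\rceil+2k$ in place of $\widehat{\mG}$, the same sum is $D(D-1)\cdots(D-w+1)\ge D\theta^{-(w-1)}$. Hence, for a standard Gaussian $D\times q$ matrix $\mathbf U$,
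\[
\E\|\mQ-q\mI\|^{2k}\le\frac nD\,\E\operatorname{tr}(\mathbf U\mathbf U^T-q\mI)^{2k}\le n\,\E\|\mathbf U\mathbf U^T-q\mI\|^{2k}\le n\big(C\sqrt{qD}\big)^{2k}.
\]
The last step uses $2k\le D\lesssim p/C_\delta$ and the fact that all singular values of $\mathbf U$ lie within $\sqrt D+y$ of $\sqrt q$ with probability at least $1-2\exp(-y^2/2)$ \cite{DS}. For large $C_\delta$, Markov's inequality proves the claim.

On the event of the claim, put $o_i=\phi_ig_i/\sqrt{G_{ii}}$, $s=\mQ^{-1}o$ and
\[
\vh_j=\phi_j\vv-\sum_{i\in\M'}G_{ji}\,s_i\vu_i/\sqrt{G_{ii}} .
\]
For $i\in\M'$ we have $\vz_i^T\vh_i=\sqrt{G_{ii}}\,(o-\mQ s)_i=0$, so $\vh$ is admissible. Also $\sum_jb_j\vv^T\vh_j=R>0$. Since $\vu_i\perp\vv$ and $\mG\mL\mG\preceq\mG$,
\[
\sum_ec_e\|\nabla_e\vh\|^2\le R+s^T\mQ s\le R+\frac{2}{q\theta}\sum_iT_i\phi_i^2g_i^2 .
\]
The weights $T_i\phi_i^2$ sum to at most $R$. Each is at most $\theta R$, because $\phi_i^2\le G_{ii}R$. For weights $\alpha_i\ge0$, \cite[Lemma 1]{LM} implies $\sum_i\alpha_ig_i^2\le2\sum_i\alpha_i+3y\max_i\alpha_i$ with probability at least $1-\exp(-y)$. Take $y=\log(2n)$. With total probability at least $1-1/n$, and for large $C_\delta$, we obtain
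\[
\|\vh\|_\cH^2\le\sum_ec_e\|\nabla_e\vh\|^2\le R\Big(1+\frac4{q\theta}+\frac{6\log(2n)}q\Big)\le(1+\delta)R\le(1+\delta)^2\kappa_\theta^2R^2 .
\]
The first step is the Cauchy--Schwarz inequality with $\sum_e\omega_e=1$. This proves \eqref{eq_bad}.

{\bf Proof of (c).} Let $\overline\vw$ equal $\vv$ on the cluster that contains the chosen component, and zero elsewhere. Restrict the signal in \eqref{eq_bad} to this component and extend it by zero to $\mathcal V$. Then $\Psi(\vh)<\sum_jb_j\vv^T\vh_j$. For noiseless labels and $\lambda\ge1/K$, the derivative of the objective in \eqref{eq_nlasso} at $\overline\vw$ in the direction $-\vh$ is
\[
\sum_{i\in\M}|\vx_i^T\vh_i|+\lambda\|\vh\|_{\inn}-\lambda\sum_jb_j\vv^T\vh_j\le\lambda\Big(\Psi(\vh)-\sum_jb_j\vv^T\vh_j\Big)<0 .
\]
Hence $\overline\vw$ is not a minimizer. \hfill$\square$

\end{document}
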